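\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sgnl}{\operatorname{sgnl}}
\newcommand{\sgnr}{\operatorname{sgnr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\TaQ}{\operatorname{TaQ}}
\newcommand{\Her}{\operatorname{Her}}
\newcommand{\sub}{\operatorname{sub}}
\newcommand{\rel}{\mathrel{\varrho}}
\newcommand{\vs}[1]{[x\mathop{/\kern-3pt/}{#1}]}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{plain}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\begin{document}
\title{Local Elimination Sets for Virtual Substitution\\ and the B\'ezout Number}
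\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Ko\v{s}ta and Sturm extended virtual substitution to arbitrary degree $n$,
  using up to $3^n-1$ test points per atom and an external quantifier
  elimination algorithm. We use $n$ test points for an equation,
  $\lceil n/2\rceil$ for an order inequality, and no external algorithm. Our
  main result treats a block of $k$ existential quantifiers at once. Any $k$
  equations or order inequalities of degrees $n_1,\dots,n_k\le n$ generate
  $n_1\cdots n_k$ test points, and each smaller set generates $O(n)^k$. For
  fixed $k$, the number of atoms in a substitution formula is polynomial in $n$
  and independent of the number of parameters. The numbers $n$,
  $\lceil n/2\rceil$, and, for equations, $n_1\cdots n_k$ are best possible
  among local schemes, in which each test point is determined by at most $k$
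  atoms regardless of the rest of the formula.
\end{abstract}

\section{Introduction}\label{SE:intro}
Real quantifier elimination has been approached by cylindrical algebraic
decomposition~\cite{Collins}, by critical point methods~\cite{BPR96,BPR}, and by
virtual substitution. The last method computes a finite \emph{elimination set}
$E$ of symbolic test points, called \emph{terms}, such that
\[
  \R\models\exists x\,\varphi\longleftrightarrow\bigvee_{e\in E}\varphi\vs{e}.
\]
Here $\varphi\vs{e}$ arises from $\varphi$ by replacing each atom $\alpha$ with
a quantifier-free formula $\alpha\vs{e}$ in the parameters. The method was first
worked out for degrees one~\cite{W88,LW}, two~\cite{W97}, and three~\cite{W94}.

Ko\v{s}ta and Sturm~\cite{KS} gave elimination sets for one variable of any
degree $n$, based on Thom codes. Even in their smaller sets, a generic equation
generates $3^n-1$ terms, and a generic order inequality half as many. The
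formulas $\alpha\vs{e}$ are left to an external algorithm, and finding short
ones is posed as the main challenge. Ko\v{s}ta's thesis~\cite{Kosta} works with
real types and supplies the formulas up to degree three. The number of real
types is again exponential in $n$~\cite{FS}.

We ask how many terms are needed, for one variable and for a block of $k$
variables. Below, $s$ is the number of atoms, an \emph{order inequality} is an
atom with one of the relations $<$, $\le$, $\ge$, $>$, and the \emph{size} of a
formula is its number of occurrences of atoms. We prove the following:
\begin{enumerate}
\item For one variable, $n$ terms suffice for each atom with $=$ or $\neq$, and
  $\lceil n/2\rceil$ for each order inequality, together with $-\infty$. The
  substitution formulas are explicit and have size and degree polynomial in $n$
  (Theorem~\ref{TH:one}).
\item For a block of $k$ variables, with $p\neq0$ counted as two order
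  inequalities, there is an elimination set with
  \[
    |E|\le n^k\binom{s}{k}+(4n+6)^k\sum_{j<k}\binom{s}{j}
  \]
  and substitution formulas of size and degree $(n+1)^{O(k^2)}$. If the
  coefficient $n^k$ is raised to $(4n+6)^k$, then $(n+1)^{O(k)}$ suffices
  (Theorem~\ref{TH:block}).
\item Among local schemes, the coefficient $n^k$ is optimal for equations, for
  all $k$ and $n$. For $k=1$ the number $\lceil n/2\rceil$ is optimal for order
  inequalities (Theorem~\ref{TH:lower}).
\item For our univariate terms, substitution formulas of bounded nesting depth
  cannot have polynomial size, whichever polynomials they use
  (Proposition~\ref{PR:depth}).
\end{enumerate}
The upper bounds do not depend on the number of parameters. Degrees refer to the
coefficients of the input polynomials as variables.

Section~\ref{SE:signs} builds short formulas for sign conditions on parametric
finite sets. Section~\ref{SE:one} applies them to one variable, and
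Section~\ref{SE:block} to a block. Section~\ref{SE:lower} contains the lower
bounds. Section~\ref{SE:relation} compares our results with the literature and
names the origins of our tools. Section~\ref{SE:practice} discusses practical
limitations and the remaining gaps.

\section{Signs on Parametric Finite Sets}\label{SE:signs}
Our quantifier-free formulas are $\land$-$\lor$-combinations of atoms $f\rel0$.
Negations are absorbed into the relations. Let $W\ge2$. A list of integer
polynomials is \emph{$W$-bounded} if their total degrees are at most $W$ and a
division-free straight-line program with at most $W$ steps computes all of them
from the variables and the constant $1$. A formula is $W$-bounded if its size is
at most $W$ and the list of its polynomials is $W$-bounded. All constants hidden
in $O(\cdot)$ are absolute. Each construction below runs in time polynomial in
the bound stated for its result.

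Write $[\theta]\in\{0,1\}$ for the truth value of $\theta$.

\begin{lemma}\label{LE:count}
  Let $\theta_1,\dots,\theta_M$ be $W$-bounded, where $M\le W$, and let
  $c_0,\dots,c_M$ be integers of absolute value at most $W$. Then the condition
  $c_0+\sum_ic_i[\theta_i]\rel0$ is expressed by a $W^{O(1)}$-bounded formula.
\end{lemma}
\begin{proof}
  Carry-save addition followed by a comparison gives a Boolean circuit of fan-in
  two and depth $O(\log W)$ in the inputs $[\theta_i]$; see~\cite[Chapter
  3]{Wegener}. Unfold this circuit into a tree.
\end{proof}

The lemma applies to the number of sign variations, zeros being ignored, because
\begin{equation}\label{EQ:var}
  \var(f_0,\dots,f_N)=\sum_{i<j}[f_if_j<0\land f_{i+1}=0\land\dots\land f_{j-1}=0].
\end{equation}

We use ordered lists $t_1,\dots,t_\nu$ of positive \emph{auxiliary variables},
each declared \emph{small} or \emph{large}. A statement holds \emph{eventually}
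if it holds for all sufficiently small (or large) $t_1$, then, given $t_1$, for
all sufficiently small (or large) $t_2$, and so on. Finitely many statements
that hold eventually also hold eventually together, and hence for some real
values of the $t_i$.

A finite non-empty set of monomials in the $t_i$ has a \emph{dominant} member.
To find it, keep the monomials with the lowest power of $t_\nu$ if $t_\nu$ is
small and with the highest power if it is large, and continue with
$t_{\nu-1},\dots,t_1$. The ratio of any other member to the dominant one is
eventually below any given positive constant.

\begin{lemma}\label{LE:limit}
  Let $\theta(u,t)$ be $W$-bounded and contain $\nu\ge1$ auxiliary variables.
  There is a $W^{O(\nu)}$-bounded formula $\theta^\infty(u)$ such that, for all
  real values of the variables $u$, the formula $\theta(u,t)$ eventually has the
  truth value of $\theta^\infty(u)$.
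\end{lemma}
\begin{proof}
  Write a polynomial of $\theta$ as $\sum_{i=0}^Wf_it_\nu^i$. Its sign for small
  (large) $t_\nu$ is that of the first (last) non-zero $f_i$, or zero if there
  is none. Thus each atom becomes a case distinction with $O(W^2)$ atoms.
  Running the program on polynomials modulo $t_\nu^{W+1}$ computes the $f_i$
  with $O(W^2)$ times as many steps. The degrees do not grow. Repeat with
  $t_{\nu-1},\dots,t_1$.
\end{proof}

A \emph{monic system} of rank $N=D^r$ consists of polynomials
\[
  G_j=x_j^D-R_j\in\Z[u][x_1,\dots,x_r],\qquad j=1,\dots,r,
\]
where $R_j$ has total degree less than $D$ in $x$, and where $D\ge2$ or $r=1$.
For all real values of $u$ the $G_j$ form a Gr\"obner basis, since their leading
monomials are pairwise coprime. So the monomials $x^a$ with $0\le a_j<D$ are a
basis of $\R[x]/(G)$. Let $M_f$ be the matrix of multiplication by
$f\in\Z[u][x]$ in this basis. Its entries lie in $\Z[u]$.

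We need three standard facts~\cite[Chapter 4]{BPR}, for fixed real $u$. The set
$Z$ of real zeros of $G$ has at most $N$ elements. For $z\in Z$, the number
$f(z)$ is an eigenvalue of $M_f$. Finally, the symmetric matrix
$\Her(f)=(\operatorname{tr}M_{fx^{a+a'}})_{a,a'}$, indexed by the basis, has
signature
\[
  \TaQ(f)=\sum_{z\in Z}\sgn f(z).
\]
Descartes' rule is exact for polynomials with only real roots. Applying $\var$
to coefficient sequences, we therefore have
\begin{equation}\label{EQ:taq}
  \TaQ(f)=\var\det(XI-\Her(f))-\var\det(XI+\Her(f)).
\end{equation}

For the next two lemmas assume that $N\le W$ and that the list of coefficients
of the $R_j$ is $W$-bounded.

\begin{lemma}\label{LE:matrix}
  If $f$ is $W$-bounded, then the coefficients of the characteristic polynomials
  of $M_f$ and $\pm\Her(f)$ are $W^{O(1)}$-bounded.
\end{lemma}
\begin{proof}
  There are $\binom{rD+r}{r}\le W^{O(1)}$ monomials in $x$ of degree at most
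  $rD$. Compute their normal forms by increasing degree, replacing a factor
  $x_j^D$ with $R_j$. This yields the matrices $M_{x_j}$. Running the program of
  $f$ on these matrices yields $M_f$, and similarly $\Her(f)$. Each replacement
  lowers the degree in $x$ and raises the degree in $u$ by at most $W$, so all
  entries have degree $W^{O(1)}$. Berkowitz's algorithm~\cite{Berkowitz}
  computes characteristic polynomials with $N^{O(1)}$ ring operations.
\end{proof}

\begin{lemma}\label{LE:core}
  If $\theta(u,x)$ is $W$-bounded, then $\exists x\,(G=0\land\theta)$ has a
  $W^{O(1)}$-bounded quantifier-free equivalent.
\end{lemma}
\begin{proof}
  Let $T$ be a new large variable. List the polynomials $Tf-1$ and $Tf+1$, for
  $f$ in $\theta$, as $f_1,\dots,f_L$, and put $f_0=1$. Fix real $u$, and let
  $T$ be sufficiently large. Then no $f_l$ has a zero in $Z$. On $Z$ we have
  $f>0$ if and only if $Tf-1>0$, and $f\ge0$ if and only if $Tf+1>0$. So
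  $\theta$ agrees on $Z$ with a fixed Boolean combination $\theta'$, of size at
  most $2W$, of the conditions $f_l>0$.

  Let $\F$ be the smallest field of characteristic two with $Q=|\F|>NL$, and let
  $\psi\colon\F\to\{\pm1\}$ be a non-trivial additive character. For $z\in Z$
  write $\sgn f_l(z)=(-1)^{\beta_l(z)}$ with $\beta_l(z)\in\{0,1\}$. For $a$,
  $b$, $c\in\F$ define
  \[
    \pi_z(a)=\sum_{l=1}^L\beta_l(z)a^{l-1},\qquad
    Z_{a,b}=\{z\in Z\mid\pi_z(a)=b\},\qquad
    f_{a,c}=\prod_{\substack{1\le l\le L\\\psi(ca^{l-1})=-1}}f_l.
  \]
  Then $\sgn f_{a,c}(z)=\psi(c\,\pi_z(a))$. By orthogonality of characters, for
  $0\le l\le L$,
  \[
    m_l(a,b):=\sum_{c\in\F}\psi(cb)\TaQ(f_lf_{a,c})
    =Q\sum_{z\in Z_{a,b}}\sgn f_l(z).
  \]
  Hence the condition
  \begin{equation}\label{EQ:pure}
    m_0(a,b)>0\land\bigwedge_{l=1}^L
    \bigl(m_l(a,b)=m_0(a,b)\lor m_l(a,b)=-m_0(a,b)\bigr)
  \end{equation}
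  says that $Z_{a,b}$ is non-empty and that every $f_l$ has constant sign on it.
  That sign is then the sign of $m_l(a,b)$. Let $\theta_{a,b}$ be the
  conjunction of (\ref{EQ:pure}) with the result of replacing each $f_l>0$ in
  $\theta'$ by $m_l(a,b)>0$.

  If $\theta_{a,b}$ holds, then some point of $Z$ satisfies $\theta$.
  Conversely, let $z\in Z$ satisfy $\theta$. If $z'\in Z$ has a different sign
  vector, then $\pi_z-\pi_{z'}$ is a non-zero polynomial in $a$ of degree less
  than $L$. As $Q>NL$, some $a$ is a root of none of these polynomials. Then
  $\theta_{a,\pi_z(a)}$ holds.

  By (\ref{EQ:var}), (\ref{EQ:taq}), and Lemmas~\ref{LE:count}
  and~\ref{LE:matrix}, the disjunction of all $\theta_{a,b}$ is expressed by a
  $W^{O(1)}$-bounded formula in $u$ and $T$. Its construction does not depend on
  their values. Remove $T$ by Lemma~\ref{LE:limit}.
\end{proof}

\section{Elimination Terms for One Variable}\label{SE:one}
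Let $\varphi$ be an $\land$-$\lor$-combination of atoms
$p_i\mathrel{\varrho_i}0$, $i=1,\dots,s$, where $p_i\in\Z[y_1,\dots,y_m][x]$ has
degree at most $n_i$ in $x$, and $1\le n_i\le n$. Bounds on a substitution
formula always refer to its \emph{generic} version, in which the coefficients of
the polynomials involved are independent variables.

Let $p\in\R[x]$ be non-zero of degree at most $d$. The \emph{code} of a real
root $\xi$ is $\tau=(\sgn p'(\xi),\dots,\sgn p^{(d)}(\xi))$. For non-zero
$\tau\in\{-1,0,1\}^d$ let $\mu$ be the position of the first non-zero entry, and
put
\[
  v(\tau)=\var(\tau),\quad w(\tau)=v(\tau)+\mu-1,\quad
  \sgnr(\tau)=\tau_\mu,\quad\sgnl(\tau)=(-1)^\mu\tau_\mu.
\]
Then $0\le v(\tau)\le w(\tau)\le d-1$. If $\tau$ is the code of $\xi$, then
$\mu$ is the multiplicity of $\xi$. By Taylor's formula, $\sgnl(\tau)$ and
$\sgnr(\tau)$ are the signs of $p$ just left and just right of $\xi$.

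\begin{lemma}\label{LE:bf}
  Let $\xi<\xi'$ be roots of $p$ with codes $\tau$ and $\tau'$. Then
  $v(\tau)>v(\tau')$ and $w(\tau)>w(\tau')$. If the right signs agree, then
  $v(\tau)\ge v(\tau')+2$. If the left signs agree, then $w(\tau)\ge
  w(\tau')+2$.
\end{lemma}
\begin{proof}
  By the Budan--Fourier theorem~\cite[Chapter 2]{BPR}, $v(\tau)-v(\tau')$ is at
  least the number of roots in $\left]\xi,\xi'\right]$, counted with
  multiplicities. If $\mu'$ is the multiplicity of $\xi'$, then
  \[
    w(\tau)\ge v(\tau)\ge v(\tau')+\mu'=w(\tau')+1>v(\tau').
  \]
  The last non-zero entry of each code is the sign $c$ of the leading
  coefficient of $p$. Thus $\sgnr=(-1)^vc$ and $\sgnl=(-1)^{w+1}c$, and the
  remaining claims follow by parity.
\end{proof}

Table~\ref{TAB:terms} lists the terms generated by an atom. Each involves a
class $C_j$ of non-zero sequences in $\{-1,0,1\}^{n_i}$. By Lemma~\ref{LE:bf},
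for any values of the parameters at most one root of $p_i$ has its code in
$C_j$. For example, $ax^2+bx+c>0$ generates a single term, with
$C_0=\{(1,1),(1,0),(1,-1),(0,1)\}$.

\begin{table}[ht]
  \centering
  \begin{tabular}{llll}
    \hline
    $\varrho_i$ & term & condition for $\tau\in C_j$ & range\\\hline
    $=$ & $(p_i,C_j)$ & $v=j$ & $0\le j<n_i$\\
    $\neq$ & $(p_i,C_j)+\varepsilon$ & $v=j$ & $0\le j<n_i$\\
    $>$ & $(p_i,C_j)+\varepsilon$ & $\sgnr=1$, $\lfloor v/2\rfloor=j$ & $0\le j<\lceil n_i/2\rceil$\\
    $<$ & $(p_i,C_j)+\varepsilon$ & $\sgnr=-1$, $\lfloor v/2\rfloor=j$ & $0\le j<\lceil n_i/2\rceil$\\
    $\ge$ & $(p_i,C_j)$ & $\sgnl=-1$, $\lfloor w/2\rfloor=j$ & $0\le j<\lceil n_i/2\rceil$\\
    $\le$ & $(p_i,C_j)$ & $\sgnl=1$, $\lfloor w/2\rfloor=j$ & $0\le j<\lceil n_i/2\rceil$\\
    \hline
  \end{tabular}
  \caption{The terms generated by $p_i\mathrel{\varrho_i}0$}\label{TAB:terms}
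\end{table}

Let $\gamma_{p,C}(x)$ say that $p(x)=0$ and that the sign sequence of the
derivatives of $p$ at $x$ lies in $C$. For $q$ of degree at most $n$ we define
substitution by the following conditions, where $\varepsilon$ is small and $t$
is large:
\begin{align*}
  (q\rel0)\vs{(p,C)}&:\quad\exists x\,\bigl(\gamma_{p,C}\land q\rel0\bigr),\\
  (q\rel0)\vs{(p,C)+\varepsilon}&:\quad
  \exists x\,\bigl(\gamma_{p,C}\land(q(x+\varepsilon)\rel0)^\infty\bigr),\\
  (q\rel0)\vs{-\infty}&:\quad(q(-t)\rel0)^\infty.
\end{align*}
The quantifier is removed in the proof of the next theorem.

\begin{theorem}[Elimination Set for One Variable]\label{TH:one}
  The terms in Table~\ref{TAB:terms} together with $-\infty$ form an elimination
  set for $\exists x\,\varphi$. The substitution of each term into an atom is
  given by an $(n+1)^{O(1)}$-bounded quantifier-free formula.
\end{theorem}
\begin{proof}
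  Distinguishing the values of $\mu$ and using Lemma~\ref{LE:count}, we express
  $\gamma_{p,C}$ by an $(n+1)^{O(1)}$-bounded formula. Write $p=\sum_ja_jx^j$.
  As $C$ does not contain the zero sequence, we need only consider the cases
  $a_n=\dots=a_{D+1}=0\neq a_D$ with $1\le D\le n$. In such a case substitute
  $x=x'/a_D$. The equation $p=0$ becomes the monic system
  \[
    x'^D+\sum_{j<D}a_ja_D^{D-1-j}x'^j=0.
  \]
  Every other polynomial $f$ becomes $f(x'/a_D)$ times an even power of $a_D$
  that clears the denominators. Lemma~\ref{LE:core} now gives the bound.

  Fix the parameters. If $\varphi\vs{e}$ holds, then $\varphi$ holds at the
  unique root described by $e$, or just right of it, or near $-\infty$,
  according to the form of $e$.

  The converse follows the argument of~\cite{KS}. The solution set $S$ of
  $\varphi$ is a finite union of intervals; assume $S\neq\emptyset$. If $S$ is
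  unbounded below, then $\varphi\vs{-\infty}$ holds. Otherwise let $\xi=\inf S$.

  Suppose $\xi\in S$. Since $\varphi$ is monotone in its atoms, some atom is
  true at $\xi$ and false just left of $\xi$. Its polynomial is non-zero and
  vanishes at $\xi$. Its relation is $=$, or $\ge$ with left sign $-1$, or $\le$
  with left sign $1$. So one of its terms $e$ describes $\xi$, and
  $\varphi\vs{e}$ holds.

  Suppose $\xi\notin S$. Then $\varphi$ holds just right of $\xi$, and some atom
  is true there and false at $\xi$. Again its polynomial is non-zero and
  vanishes at $\xi$. Its relation is $\neq$, or $>$ with right sign $1$, or $<$
  with right sign $-1$. So one of its terms $e$ describes $\xi+\varepsilon$, and
  $\varphi\vs{e}$ holds.
\end{proof}

\section{Elimination Terms for a Block}\label{SE:block}
Now let $x=(x_1,\dots,x_k)$, and let $n_i$ bound the total degree of $p_i$ in
$x$. We replace $p\neq0$ by $p<0\lor p>0$ and change signs where necessary, so
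that only $=$, $\ge$, and $>$ occur. We first describe candidates for terms as
critical points of penalty functions. Then we merge the candidates that have the
same limit.

For an atom $\alpha=(p\rel0)$ put $g=p-\varepsilon$ if $\varrho$ is $>$, and
$g=p$ otherwise. Put $\Sigma=\{1,-1\}$ if $\varrho$ is $=$, and $\Sigma=\{1\}$
otherwise. For $\kappa\ge0$ the \emph{relaxation} of $\alpha$ is
\[
  \alpha^\kappa:\quad\bigwedge_{\sigma\in\Sigma}\sigma g+\kappa\ge0.
\]
Relaxing all atoms gives $\varphi^\kappa$. For $\varepsilon>0$, the formula
$\alpha^0$ implies $\alpha$. We write $g_i$ and $\Sigma_i$ for the data of the
$i$-th atom of $\varphi$, and we consider two perturbations, for
$\sigma\in\Sigma_i$:
\begin{enumerate}[label=(\Roman*)]
\item $h_{i,\sigma}=\sigma g_i+\delta_i$.
\item $h_{i,\sigma}=\sigma g_i+\delta H_i$, where
  $H_i=1+\sum_{j=1}^ki^jx_j^{n'}$ and $n'\in\{n,n+1\}$ is even.
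\end{enumerate}
The auxiliary variables are, in this order, the small variables $\varepsilon$,
$\eta$, $\delta_1,\dots,\delta_s$ and the large variables $\Omega$, $\lambda$.
For (II), the single variable $\delta$ takes the place of the $\delta_i$.
Finally, let
\[
  D=2n+3,\quad N=D^k,\quad\Phi=\sum_{j=1}^kx_j^{D+1},\quad
  B=\{z\in\R^k\mid\varepsilon\Phi(z)\le1\}.
\]
The set $B$ is compact and convex.

\begin{lemma}\label{LE:general}
  Fix the parameters. Eventually, any family of polynomials $h_{i,\sigma}$ with
  a common real zero has at most $k$ members, and their indices $i$ are
  distinct.
\end{lemma}
\begin{proof}
  The sum $h_{i,1}+h_{i,-1}$ is positive everywhere, which proves the second
  claim. Fix $\varepsilon$, distinct indices $i_0,\dots,i_k$, and signs
  $\sigma_0,\dots,\sigma_k$.

  For (I), note that $k+1$ polynomials in $k$ variables are algebraically
  dependent. So $P(g_{i_0},\dots,g_{i_k})=0$ for some non-zero real polynomial
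  $P$. A common zero would give
  $P(-\sigma_0\delta_{i_0},\dots,-\sigma_k\delta_{i_k})=0$, which is eventually
  false.

  For (II), homogenize to degree $n'$. The forms $\sum_{j=0}^ki_l^jx_j^{n'}$,
  $l=0,\dots,k$, have no common complex projective zero, because the Vandermonde
  matrix is invertible. Their resultant is therefore non-zero, and it is the
  leading coefficient in $\delta$ of the resultant of the homogenized
  $h_{i_l,\sigma_l}$. The latter thus vanishes for only finitely many $\delta$.
\end{proof}

\begin{lemma}\label{LE:penalty}
  Let $S\subseteq\R^k$ be non-empty and defined by an $\land$-$\lor$-combination
  of real polynomial inequalities $h_a\ge0$. There are a set $A$ of indices and
  a non-empty compact set $K\subseteq S$ with the following properties:
  \begin{enumerate}[label=(\roman*)]
  \item On $K$ we have $\Phi=\min_S\Phi$ and $h_a=0$ for all $a\in A$.
  \item Every neighborhood of $K$ contains a critical point of
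    $\Phi+t\sum_{a\in A}h_a^2$ for all sufficiently large $t$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  As $S$ is closed, the minimizers of $\Phi$ on $S$ form a non-empty compact
  set. Choose a minimizer $z$ for which $A=\{a\mid h_a(z)=0\}$ is as large as
  possible. Let $K$ be the set of minimizers at which all $h_a$ have the same
  signs as at $z$. At a limit point of $K$ the $h_a$ with $a\in A$ vanish, and
  by maximality no others do. So $K$ is compact, and (i) holds.

  Inside the given neighborhood choose a compact neighborhood $U$ of $K$ on
  which the $h_a$ with $a\notin A$ keep their signs. Let $z_t$ minimize
  $\Phi+t\sum_{a\in A}h_a^2$ on $U$. Comparison with $z$ gives
  \[
    \Phi(z_t)\le\Phi(z),\qquad\sum_{a\in A}h_a(z_t)^2\le\Phi(z)/t.
  \]
  Every accumulation point of $z_t$ for $t\to\infty$ therefore has the same
  signs as $z$. It lies in $S$, is a minimizer, and so lies in $K$. Hence $z_t$
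  is interior to $U$ for large $t$, and then it is a critical point.
\end{proof}

The next lemma is the reason for the sharp count. Each of the $2^k$ systems
$g_j=\pm\delta_j$ can have as many solutions as the B\'ezout number allows.
Nevertheless, the limits of all these solutions together obey the same bound. No
assumption on the set $g_1=\dots=g_k=0$ is needed.

We use Perron's theorem~\cite{Ploski}: any $k+1$ non-constant real polynomials
in $k$ variables, of degrees $d_1,\dots,d_{k+1}$, are annihilated by a non-zero
real polynomial whose weighted degree, for the weights $d_1,\dots,d_{k+1}$, is
at most $d_1\cdots d_{k+1}$.

\begin{lemma}\label{LE:bezout}
  Let $g_1,\dots,g_k\in\R[x]$ have degrees at most $n_1,\dots,n_k$, and let
  $B\subseteq\R^k$ be compact. There is a set $\Lambda\subseteq\R^k$ with at
  most $b=n_1\cdots n_k$ elements such that for each $\kappa>0$ the following
  holds eventually in $\delta_1,\dots,\delta_k$. Every $z\in B$ with
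  \begin{equation}\label{EQ:shell}
    \delta_j/2\le|g_j(z)|\le2\delta_j,\qquad j=1,\dots,k,
  \end{equation}
  has distance less than $\kappa$ from a point of $\Lambda$.
\end{lemma}
\begin{proof}
  If some $g_j$ is constant, then eventually no point satisfies
  (\ref{EQ:shell}). Otherwise, for each non-zero linear form $\ell$, Perron's
  theorem gives an identity
  \[
    \sum_ag_1^{a_1}\cdots g_k^{a_k}P_a(\ell)=0,
  \]
  where $a$ runs through a finite non-empty set, and the $P_a$ are non-zero
  univariate polynomials of degree at most $b$. Let $\delta^a$ be dominant among
  the corresponding monomials, and put $P_\ell=P_a$. For $z\in B$ with
  (\ref{EQ:shell}), division by $g(z)^a$ yields
  \begin{equation}\label{EQ:small}
    |P_\ell(\ell(z))|\le C_\ell\sum_{a'\neq a}\delta^{a'}/\delta^a,
  \end{equation}
  where $C_\ell$ depends neither on $z$ nor on the $\delta_j$. In particular,
  the signs of the $g_j(z)$ play no role. Define
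  \[
    \Lambda=\{z\in\R^k\mid P_\ell(\ell(z))=0\text{ for all }\ell\neq0\}.
  \]
  Any $b+1$ distinct points are separated by some $\ell$, so $|\Lambda|\le b$.

  The points of $B$ that have distance at least $\kappa$ from all points of
  $\Lambda$ form a compact set $B'$. It is covered by finitely many of the open
  sets $P_\ell(\ell(z))\neq0$. The maximum of the corresponding functions
  $|P_\ell(\ell(z))|$ has a positive lower bound on $B'$. By (\ref{EQ:small}),
  eventually no point of $B'$ satisfies (\ref{EQ:shell}).
\end{proof}

A \emph{candidate} is a triple $c=(J,\sigma,v)$, where
$J\subseteq\{1,\dots,s\}$, $|J|\le k$, $\sigma\in\prod_{i\in J}\Sigma_i$, and
$0\le v<N$. Each $J$ has at most $2^kN=(4n+6)^k$ candidates. Put
\[
  F_{J,\sigma}=\Phi+(D+1)\,\Omega\sum_{i\in J}h_{i,\sigma_i}^2.
\]
The partial derivatives of $F_{J,\sigma}$, divided by $D+1$, form a monic system
$G$ of rank $N$, because the $h_{i,\sigma_i}$ have degree at most $n+1$ in $x$.
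Let $\ell=\sum_j\lambda^{j-1}x_j$, and let $\chi$ be the characteristic
polynomial of $M_\ell$. Define
\[
  \gamma_c(x):\quad G=0\land\var\bigl(\chi'(\ell),\dots,\chi^{(N)}(\ell)\bigr)=v.
\]
For large $\lambda$, the form $\ell$ maps the finitely many real zeros of $G$ to
distinct roots of $\chi$. By Lemma~\ref{LE:bf}, $\gamma_c$ then has at most one
solution, which we call $z_c$. Every real critical point of $F_{J,\sigma}$
equals $z_c$ for some $v$.

For an atom $\alpha$ of degree at most $n$, let $\sub_c(\alpha)$ be the
quantifier-free formula that Lemma~\ref{LE:core} provides for
\[
  \exists x\,(\gamma_c\land\varepsilon\Phi\le1\land\alpha^\eta).
\]
Under (II), and under (I) for $|J|<k$, the set $E_J$ of terms generated by $J$
is the set of its candidates, and $\alpha\vs{c}$ is $\sub_c(\alpha)^\infty$.

It remains to treat $|J|=k$ under (I). Order the candidates of $J$
lexicographically, and define
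\begin{align*}
  \text{$c$ is \emph{good}}&:\quad\exists x\,\Bigl(\gamma_c\land\varepsilon\Phi\le1\land
  \bigwedge_{i\in J}4h_{i,\sigma_i}^2\le\delta_i^2\Bigr),\\
  \text{$c$ is \emph{near} $c'$}&:\quad\exists x\,\exists x'\,
  \bigl(\gamma_c(x)\land\gamma_{c'}(x')\land\|x-x'\|^2\le\eta^4\bigr).
\end{align*}
Lemma~\ref{LE:core} applies to both conditions; in the second one the two
systems together form a monic system of rank $N^2$. A \emph{leader} is a good
candidate that is not near any earlier good candidate. Let $b_J=\prod_{i\in
  J}n_i$. The set $E_J$ consists of the terms $(J,r)$ with $1\le r\le b_J$, and
\[
  \alpha\vs{(J,r)}:\quad
  \Bigl(\bigvee_c\bigl(\text{$c$ is the $r$-th leader}\land\sub_c(\alpha)\bigr)\Bigr)^\infty.
\]
Being the $r$-th leader is expressed by means of Lemma~\ref{LE:count}.

\begin{lemma}\label{LE:leader}
  Fix the parameters and a set $J$ with $|J|=k$. Eventually, $J$ has at most
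  $b_J$ leaders, and every good candidate is near a leader.
\end{lemma}
\begin{proof}
  Fix $\varepsilon$, and take $\Lambda$ from Lemma~\ref{LE:bezout} for the $g_i$
  with $i\in J$. For small $\eta$, distinct points of $\Lambda$ have distance
  greater than $2\eta^2$. If $c$ is good, then $z_c$ lies in $B$ and satisfies
  (\ref{EQ:shell}). So eventually $z_c$ has distance less than $\eta^2/2$ from
  exactly one point of $\Lambda$. Two good candidates are near each other if and
  only if they belong to the same point of $\Lambda$. The leaders are the first
  members of the resulting classes, of which there are at most $b_J$.
\end{proof}

\begin{theorem}[Elimination Set for a Block]\label{TH:block}
  Let $\varphi$ be an $\land$-$\lor$-combination of $s$ equations and order
  inequalities, the $i$-th of total degree at most $n_i$ in $x_1,\dots,x_k$,
  where $1\le n_i\le n$. For either perturbation, $E=\bigcup_{|J|\le k}E_J$ is
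  an elimination set for $\exists x_1\dots\exists x_k\,\varphi$. For given $k$
  and $n$ and for $e\in E_J$, the formula $\alpha\vs{e}$ depends only on
  $\alpha$, on $J$, and on the atoms indexed by $J$ with their degree bounds.
  All $J$ satisfy $|E_J|\le(4n+6)^k$. Moreover:
  \begin{enumerate}[label=(\roman*)]
  \item Under \textup{(I)}, we have $|E_J|=\prod_{i\in J}n_i$ whenever $|J|=k$,
    and all substitution formulas are $(n+1)^{O(k^2)}$-bounded.
  \item Under \textup{(II)}, all substitution formulas are
    $(n+1)^{O(k)}$-bounded, where the indices $i\in J$ count as further
    variables of the generic formula.
  \end{enumerate}
\end{theorem}
\begin{proof}
  The statements on dependence and cardinality hold by construction. We have
  $N\le(n+1)^{3k}$. Lemmas~\ref{LE:count}, \ref{LE:matrix}, and~\ref{LE:core}
  are nested a constant number of times, so all formulas are
  $(n+1)^{O(k)}$-bounded before the final application of Lemma~\ref{LE:limit}.
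  At that point they contain at most $k+4$ auxiliary variables under (I) and at
  most five under (II). This proves (i) and (ii).

  Fix the parameters and finitely many atoms $\alpha$. Eventually every term $e$
  designates at most one point $z_e$, namely that of the candidate $e$ or of the
  $r$-th leader. By Lemma~\ref{LE:limit}, eventually
  \begin{equation}\label{EQ:sem}
    \text{$\alpha\vs{e}$ holds}\iff
    \text{$z_e$ exists, lies in $B$, and satisfies $\alpha^\eta$}
  \end{equation}
  for all these $\alpha$ and all $e\in E$.

  Suppose that $\alpha\vs{e}$ holds for all $\alpha$ in a finite non-empty set.
  By (\ref{EQ:sem}) there is $\varepsilon>0$ such that, for all small $\eta>0$,
  the formulas $\alpha^\eta$ have a common solution in $B$. These solution sets
  are compact and nested. A point of their intersection satisfies all
  $\alpha^0$, and hence all $\alpha$. In particular, $\varphi\vs{e}$ implies
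  $\exists x\,\varphi$.

  Conversely, let $z^0$ satisfy $\varphi$. For small $\varepsilon$ it satisfies
  $\varphi^0$, and $\varepsilon\Phi(z^0)<1$. Fix such an $\varepsilon$ and a
  small $\eta$. Then take the $\delta_i$, or $\delta$, small enough that the
  conclusion of Lemma~\ref{LE:general} holds and that
  $h_{i,\sigma}-\sigma g_i\le\eta/4$ on $B$ for all $i$ and $\sigma$. Let $S$ be
  the set defined by $\varphi$ after replacing the $i$-th atom with
  $\bigwedge_{\sigma\in\Sigma_i}h_{i,\sigma}\ge0$. It contains $z^0$.

  Apply Lemma~\ref{LE:penalty} to $S$. By Lemma~\ref{LE:general}, the resulting
  set $A$ has the form $\{(i,\sigma_i)\mid i\in J\}$ with $|J|\le k$. On $K$ we
  have $\varepsilon\Phi<1$, and therefore $\varphi^{\eta/4}$ holds on $K$. So
  the points of $B$ that satisfy $\varphi^{\eta/2}$ form a neighborhood of $K$.
  Under (I) we shrink it by the conditions $|h_{i,\sigma_i}|\le\delta_i/2$ for
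  $i\in J$. For large $\Omega$ this neighborhood contains a critical point of
  $F_{J,\sigma}$. For large $\lambda$ that point is $z_c$ for a candidate $c$.

  If $c$ is a term, put $e=c$. Otherwise we are under (I), $|J|=k$, and $c$ is
  good. By Lemma~\ref{LE:leader}, $c$ is near the $r$-th leader for some $r\le
  b_J$; put $e=(J,r)$. In both cases $z_e\in B$ and $\|z_e-z_c\|\le\eta^2$. The
  $g_i$ are Lipschitz on $B$ with a constant independent of $\eta$. For small
  $\eta$ their values at $z_e$ and $z_c$ thus differ by at most $\eta/2$, and
  $z_e$ satisfies $\varphi^\eta$.

  We have shown that eventually some $z_e$ lies in $B$ and satisfies
  $\varphi^\eta$. Choose values of the auxiliary variables for which both this
  statement and (\ref{EQ:sem}) hold. Then $\varphi\vs{e}$ holds for that $e$.
\end{proof}

The two parts of the theorem give the bounds announced in the introduction. Part
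(ii) can be iterated.

\begin{corollary}[Several Blocks]\label{CO:blocks}
  Consider a prenex formula with blocks of $k_1,\dots,k_\omega$ quantifiers. Let
  its quantifier-free part have size $L$ and contain $s$ distinct polynomials of
  total degree at most $d$, where $d\ge2$. Whatever the number of parameters, it
  has a quantifier-free equivalent of size
  \[
    L\,s^{(k_1+1)\cdots(k_\omega+1)-1}\,d^{O(k_1)\cdots O(k_\omega)}
  \]
  whose polynomials have degree $d^{O(k_1)\cdots O(k_\omega)}$.
\end{corollary}
\begin{proof}
  Treat universal blocks by negation. There are at most $6s$ distinct atoms, and
  removing $\neq$ at most doubles $L$. By Theorem~\ref{TH:block}(ii),
  eliminating an innermost block of $k$ variables replaces the bounds $(L,s,d)$
  with $(Ls^kd^{Ck},s^{k+1}d^{Ck},d^{Ck})$ for an absolute constant $C$. The
  ratio of the first two bounds is unchanged. The claim follows by induction on
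  $\omega$.
\end{proof}

\section{Lower Bounds}\label{SE:lower}
A lower bound on the number of terms needs some restriction, since a single term
could be defined to pick the first successful member of any elimination set. We
restrict the information on which a term may depend. We do not restrict how
terms are described or substituted.

Fix $k$ and $n$, and consider equations and order inequalities with polynomials
in $\R[x_1,\dots,x_k]$ of degree at most $n$. A \emph{virtual point} is a set of
such atoms every finite subset of which has a solution in $\R^k$. It
\emph{satisfies} an $\land$-$\lor$-combination if the combination is true when
exactly the members of the set are declared true.

A \emph{local scheme} assigns to each family $(\alpha_i)_{i\in J}$ of at most
$k$ atoms, indexed by positive integers, a set of at most $M$ virtual points,
where $M$ is some constant of the scheme. We require that every satisfiable
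$\land$-$\lor$-combination of a finite family $(\alpha_i)_{i\in I}$ is satisfied
by a virtual point assigned to a subfamily.

Theorems~\ref{TH:one} and~\ref{TH:block} yield local schemes: associate with a
term $e$ the set of all $\alpha$ for which $\alpha\vs{e}$ holds. The proofs show
that this set is a virtual point. The term $-\infty$ belongs to the empty
family. The elimination sets of~\cite{KS} are local in the same sense, with
$k=1$.

\begin{theorem}[Optimality among Local Schemes]\label{TH:lower}
  Let $1\le n_1,\dots,n_k\le n$ and $b=n_1\cdots n_k$. Every local scheme has
  the following properties:
  \begin{enumerate}[label=(\roman*)]
  \item For every index set $J$ with $k$ elements, some equations of degrees
    $n_1,\dots,n_k$, indexed by $J$, are assigned at least $b$ virtual points.
  \item For every $\varrho\in\{<,\le,\ge,>\}$, some family of $k$ atoms with
    relation $\varrho$ and degrees $n_1,\dots,n_k$ is assigned at least
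    $\lceil b/2^k\rceil$ virtual points.
  \end{enumerate}
\end{theorem}
\begin{proof}
  By the compactness theorem, all atoms of a virtual point hold at some point
  with coordinates in an elementary extension of $\R$. Fix such a
  \emph{realization} for each virtual point.

  Put $M'=2^{4k}bM$. For $l=1,\dots,n$ choose a set
  $C_l\subseteq\left]l,l+1\right[$ of $kM'+1$ numbers. Around all these numbers
  $c$ choose pairwise disjoint open intervals $I(c)$. For a choice of
  $c_{j,l}\in C_l$, where $1\le j\le k$ and $1\le l\le n_j$, put
  \[
    f_j=\prod_{l=1}^{n_j}(x_j-c_{j,l}).
  \]
  There is a real $\eta>0$ such that, for each of the finitely many choices and
  all $j$ and $l\le n_j$,
  \begin{equation}\label{EQ:trap}
    |f_j|\le\eta\land l<x_j<l+1\longrightarrow x_j\in I(c_{j,l}).
  \end{equation}
  This remains valid in elementary extensions.

  For (i), let \emph{group} $j$ consist of the atom $f_j=0$. For (ii), let it
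  consist of the two atoms $\eta\pm f_j\rel0$ if $\varrho$ is $>$ or $\ge$, and
  of $-\eta\pm f_j\rel0$ otherwise. For each of the $b$ tuples
  $\mathbf l=(l_1,\dots,l_k)$ with $1\le l_j\le n_j$, let $\varphi_{\mathbf l}$
  be the conjunction of all groups and of the $2k$ atoms $l_j<x_j<l_j+1$. Fix
  the indices of these atoms independently of $\mathbf l$ and of the $c_{j,l}$,
  using $J$ for the groups in (i). Each $\varphi_{\mathbf l}$ is satisfiable.

  Let $X_j$ be the set of $j$-th coordinates of the realizations of all virtual
  points that are assigned to a subfamily of some $\varphi_{\mathbf l}$ disjoint
  from group $j$. Then $|X_j|\le M'$, and $X_j$ does not depend on
  $c_{j,1},\dots,c_{j,n_j}$. Choose all $c_{j,l}$ independently and uniformly at
  random. Each element of $X_j$ lies in at most one interval $I(c)$. Hence $X_j$
  meets $\bigcup_lI(c_{j,l})$ with probability at most $M'/(kM'+1)<1/k$. So
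  there is a choice for which this happens for no $j$.

  For this choice, (\ref{EQ:trap}) shows that a subfamily of
  $\varphi_{\mathbf l}$ can provide a virtual point satisfying
  $\varphi_{\mathbf l}$ only if it meets all $k$ groups. It then consists of
  exactly one atom from each group. There is one such subfamily in (i), and
  there are $2^k$ in (ii); they do not depend on $\mathbf l$. Different tuples
  $\mathbf l$ require different virtual points, because their boxes are
  disjoint. These subfamilies are thus assigned at least $b$ virtual points in
  total.
\end{proof}

For $s$ equations of degree $n$ with independent parametric coefficients, a
local scheme must therefore generate at least $n^k$ terms for each of the
$\binom{s}{k}$ sets $J$. Theorem~\ref{TH:block}(i) attains this number. For
$k=1$, the numbers in Table~\ref{TAB:terms} are optimal in all rows other than
that of $\neq$, about which we make no claim.

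Ko\v{s}ta and Sturm point out that deeply nested substitution formulas hinder
simplification. Our formulas are nested because of Lemma~\ref{LE:count}. For the
terms of Section~\ref{SE:one} this is the price of polynomial size. In the
following, $\land$ and $\lor$ may have any number of arguments.

\begin{proposition}[Necessity of Nesting]\label{PR:depth}
  There is $c>0$ such that the following holds for each fixed $h\ge1$ and all
  large $n$. Let $p$ be the generic polynomial of degree $n$, and let
  $e_j=(p,C_j)$, $0\le j<n$, be the terms generated by $p=0$. Let $\theta_j$ be
  a quantifier-free equivalent of $(x=0)\vs{e_j}$ of nesting depth at most $h$,
  with arbitrary real polynomials. Then the total size of the $\theta_j$ is at
  least $2^{n^{c/h}}$.
\end{proposition}
\begin{proof}
  Specialize $p$ to $x\prod_{i=1}^{n-1}(x-y_i)$. For $\beta\in\{0,1\}^{n-1}$ put
  $y_i=(-1)^{\beta_i}t_i$ with large auxiliary variables $t_i$. Eventually $p$
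  has $n$ distinct real roots. By Lemma~\ref{LE:bf}, the value $v$ of a root is
  then the number of larger roots. So $\theta_j$ holds if and only if exactly
  $j$ of the $\beta_i$ are zero.

  A non-zero polynomial in the $y_i$ eventually has the sign of its dominant
  term, which is $\pm(-1)^{a_1\beta_1+\dots+a_{n-1}\beta_{n-1}}$ for a fixed
  exponent $a$. Each atom thus becomes a constant or a possibly negated parity
  of some $\beta_i$. The disjunction of the $\theta_j$ with $j<(n-1)/2$ becomes
  a circuit of depth at most $h+2$, with $\land$, $\lor$, and parity gates, for
  the majority of $n-1$ bits. By the theorem of Razborov and
  Smolensky~\cite{Razborov,Smolensky}, such circuits have size
  $2^{n^{\Omega(1/h)}}$.
\end{proof}

\section{Relation to Earlier Work}\label{SE:relation}
The codes of full length, the left and right signs, and their use for selecting
lower bounds of intervals are due to Ko\v{s}ta and Sturm~\cite{KS}, who extend
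an idea of Loos and Weispfenning~\cite{LW}. Our classes $C_j$ partition their
parametric roots. Merging several root descriptions into one test point appears
as \emph{clustering} in~\cite{Kosta}. Numbering roots by the Budan--Fourier
count comes from the theory of virtual roots~\cite{GLM,CLLR}. By itself, this
numbering gives substitution formulas that are disjunctions over exponentially
many codes. Lemma~\ref{LE:core} is what makes them short.

Sign determination in the style of Ben-Or, Kozen, and Reif~\cite{BKR} uses
polynomially many values $\TaQ(f)$, but chooses each $f$ according to earlier
answers. A formula must fix its polynomials in advance. Perrucci and
Roy~\cite{PR} do so with all products of logarithmically many derivatives. They
obtain $s^2n^{O(\log n)}$ polynomials for eliminating one variable, where
Theorem~\ref{TH:one} gives $s^2(n+1)^{O(1)}$ and also bounds the Boolean
structure. Our products $f_{a,c}$ are indexed by the small-bias space of Alon,
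Goldreich, H{\aa}stad, and Peralta~\cite{AGHP}. Products of polynomials were
used as parity tests on sign vectors by Grigoriev~\cite{Grigoriev}.

The closest relative of Lemma~\ref{LE:core} that we know is in Meiburg's recent
preprint~\cite{Meiburg}, which places the existential theory of the reals in the
counting hierarchy. It hashes Thom codes in order to address real roots, and it
uses penalty functions whose critical equations form a monic system. We claim
neither device as ours. The main results there concern the decision of
sentences, whereas we need one formula that is valid for all parameter values.

Perturbation (II), the reduction to sets of at most $k$ polynomials, and the use
of critical points with an evident Gr\"obner basis go back to Basu, Pollack, and
Roy~\cite{BPR96,BPR}. Their method leads to sample points for up to
$4^j\binom{s}{j}$ perturbed systems of $j\le k$ equations. Theorem~\ref{TH:block}
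turns such points into terms with short substitution formulas and reduces their
number, for $j=k$, to the B\'ezout number. Extracting a dominant coefficient, as
in Lemma~\ref{LE:bezout}, is familiar from Canny's generalized characteristic
polynomial~\cite{Canny}. We have not found the exact count or the matching lower
bound in the literature.

In the bound of~\cite{BPR96} on the size of a quantifier-free equivalent, the
exponents of $s$ and $d$ grow with the number of parameters. Basu~\cite{Basu}
removes this dependence from the exponent of $s$. His exponent of $d$ still
grows with the number of parameters that occur in one polynomial.
Corollary~\ref{CO:blocks} has neither dependence, a feature that virtual
substitution has in the linear case~\cite{W88}. Finally, the observation behind
Proposition~\ref{PR:depth}, that signs become parities at points of widely
different scales, is the basic example of a fan of orderings~\cite{ABR}.

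\section{Towards an Implementation}\label{SE:practice}
For given $k$ and $n$ there are finitely many generic substitution formulas, so
they can be prepared offline, as proposed in~\cite{KS}. Their construction needs
only matrix arithmetic, a small finite field, and adders. The terms of
Table~\ref{TAB:terms} can also be combined with formulas that are optimized by
hand. For degrees $3$ and $4$, a generic order inequality then generates $2$
terms in place of $13$ and $40$.

We have not implemented the construction, and its exponents are large. Our size
bounds count atoms, and the polynomials are given by straight-line programs.
Their expansions into monomials can be exponentially longer.

Two gaps remain for $k\ge2$. For $k$ order inequalities of degree $n$, we have
located the optimal number of terms only between $(n/2)^k$ and $n^k$. We also do
not know whether the count in Theorem~\ref{TH:block}(i) can be combined with the
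formula size in Theorem~\ref{TH:block}(ii).

\end{document}
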